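\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\GG}{\mathbb{G}}

\begin{document}

\title{A Short Convergence Proof for Graph Block-Structured Gradient Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Jie, Wang, Chen, Li and Wu for Graph Block-structured Gradient Projection (GBGP). The proof bounds the error inside and outside the working support, using only the triangle inequality and Pythagoras' theorem. It 1) needs no auxiliary lemma, case analysis or tuned parameter; 2) yields constants at least as good as the original ones, and a contraction for every pair of projection factors once the restricted convexity constant is small. Two examples show that the conventions left implicit in the original statement cannot be dropped.
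\end{abstract}

\begin{IEEEkeywords}
subgraph detection, structured sparsity, approximate projections, convergence analysis
\end{IEEEkeywords}

\section{Introduction}
Locating an outbreak or a traffic jam in a family of linked networks amounts to minimizing a cost function over vectors whose support has a prescribed shape in each network. Jie et al.~\cite{jie} introduced GBGP for this problem. Their main result, \cite[Theorem~1]{jie}, says that one iteration multiplies the distance to a target vector by at most an explicit factor $\alpha$, up to a term that depends on the gradient at the target.

Their proof is in a supplement included in the arXiv source of~\cite{jie}, and it follows Hegde, Indyk and Schmidt~\cite{his}. That argument estimates the selected part of the gradient from both sides, which gives a \emph{lower} bound on the error captured by the head projection. It then converts this into an \emph{upper} bound on the error that is missed. The conversion is nonlinear, and takes two cases and a tangent-line estimate with a tuned parameter.

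We make the conversion on the gradient, before any perturbation term has entered. There it is a one-line use of Pythagoras' theorem, and passing from the gradient to the error costs only triangle inequalities. This paper offers the following:
\begin{itemize}
\item \textbf{A short proof.} The theorem follows from one inequality applied at two points. The constants of~\cite{jie} are recovered on the whole range of parameters allowed there.
\item \textbf{A stronger guarantee.} In our rate, the tail factor appears only multiplied by the restricted convexity constant. The head projection therefore need not be boosted.
\item \textbf{Precise hypotheses.} The supplement of~\cite{jie} applies a gradient lower bound on the support of the target alone, although that bound needs a set that also supports the iterate. Our proof avoids this step and uses the head projection as defined in~\cite{jie}. It covers every iteration from the zero start. From a nonzero start it covers every iteration but the first, where the claimed bound can be false.
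\end{itemize}

\section{Methodology}\label{sec:method}
\subsection{Problem Formulation}
The nodes $\{1,\dots,N\}$ of a network $\GG$ are partitioned into blocks $\GG^k=(\mathbb V^k,\mathbb E^k)$ with $N_k$ nodes, $k=1,\dots,K$. Each block has families $\MM(\GG^k,js_k)$ of admissible subsets of $\mathbb V^k$, for $j\in\{1,2,5,8\}$. With $s=\sum_k s_k$, put
\[
\MM(\GG,js)=\{S_1\cup\dots\cup S_K : S_k\in\MM(\GG^k,js_k)\}.
\]
The task is to minimize a differentiable $F:\mathbb R^N\to\mathbb R$ subject to $\supp(\vx)\in\MM(\GG,s)$. All norms are Euclidean. The vector $\vv_S$ agrees with $\vv$ on $S$ and is zero elsewhere, and $\nabla_SF=(\nabla F)_S$.

\subsection{Head and Tail Projections on $\MM(\GG,s)$}
On block $k$, the head projection $H_k$ and the tail projection $T_k$ return node sets such that, for every vector $\vv$ on the block and every $S\in\MM(\GG^k,s_k)$,
\begin{align*}
\|\vv_{H_k(\vv)}\|&\ge c_{H_k}\|\vv_S\|,\\
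\|\vv-\vv_{T_k(\vv)}\|&\le c_{T_k}\|\vv-\vv_S\|,
\end{align*}
where $0<c_{H_k}\le1\le c_{T_k}$. Let $H$ and $T$ apply these maps block by block and take the union. Put $c_H=\min_kc_{H_k}$ and $c_T=\max_kc_{T_k}$. Squaring and summing over the blocks gives, for $\vv\in\mathbb R^N$ and $S\in\MM(\GG,s)$,
\begin{align}
\|\vv_{H(\vv)}\|&\ge c_H\|\vv_S\|,\label{eq:head}\\
\|\vv-\vv_{T(\vv)}\|&\le c_T\|\vv_{S^c}\|.\label{eq:tail}
\end{align}
Call $H$ \emph{wide} if (\ref{eq:head}) also holds for every union $S$ of a member of $\MM(\GG,s)$ and a member of $\MM(\GG,5s)$. This is the assumption made in~\cite{his}. We do not require it.

We use the size convention implicit in~\cite{jie}, which accounts for the number $8=1+2+5$. The values of $H$ lie in $\MM(\GG,2s)$, those of $T$ lie in $\MM(\GG,5s)$, and
\begin{quote}
(U) a union of three sets, one from each of $\MM(\GG,s)$, $\MM(\GG,2s)$ and $\MM(\GG,5s)$, is contained in a member of $\MM(\GG,8s)$.
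\end{quote}
For instance, (U) holds if $\MM(\GG^k,js_k)$ consists of the sets with at most $js_k$ nodes and at most $j$ connected components.

\subsection{Algorithm Details}
GBGP starts from a vector $\vx^0$ supported in a member of $\MM(\GG,5s)$. The running-time analysis in~\cite{jie} takes $\vx^0=\mathbf 0$. With the blocks assembled into one vector, iteration $i$ reads:
\begin{itemize}
\item \textbf{Step 1}: put $\Gamma=H(\nabla F(\vx^i))$ and $\Omega=\Gamma\cup\supp(\vx^i)$.
\item \textbf{Step 2}: let $\vb$ minimize $F$ over all vectors supported in $\Omega$. In particular, $\nabla_\Omega F(\vb)=\mathbf 0$.
\item \textbf{Step 3}: put $\vx^{i+1}=\vb_{T(\vb)}$.
\end{itemize}

\section{Theoretical Analysis}
The hypothesis on the cost function is the one used in~\cite{jie}.

\begin{definition}[Weak Restricted Strong Convexity]
Let $\xi>0$ and $0<\delta<1$. The function $F$ is $(\xi,\delta,\MM)$-WRSC if
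\[
\|\vx-\vy-\xi\nabla_SF(\vx)+\xi\nabla_SF(\vy)\|\le\delta\|\vx-\vy\|
\]
whenever $S\in\MM$ and both $\vx$ and $\vy$ are supported in $S$.
\end{definition}

Throughout, we abbreviate
\[
\sigma=\sqrt{1-c_H^2},\qquad \tau=\frac{\delta}{1-\delta},\qquad C=1+c_T\ge2 .
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:method}, let $F$ be $(\xi,\delta,\MM(\GG,8s))$-WRSC, let $\supp(\vx^*)\in\MM(\GG,s)$, and let $I=\argmax_{S\in\MM(\GG,8s)}\|\nabla_SF(\vx^*)\|$. Then
\begin{equation}\label{eq:main}
\|\vx^{i+1}-\vx^*\|\le\alpha_0\|\vx^i-\vx^*\|+\beta_0\|\nabla_IF(\vx^*)\|
\end{equation}
for every $i\ge1$, and also for $i=0$ if $\vx^0=\mathbf 0$ or $H$ is wide, where
\[
\alpha_0=\sqrt{(\sigma+3\tau)^2+C^2\tau^2},\qquad
\beta_0=\frac{\xi\sqrt{9+C^2}}{1-\delta}.
\]
If $\eta=c_H(1-\delta)-\delta>0$, then $\alpha_0\le\alpha$ and $\beta_0\le\beta$, so (\ref{eq:main}) holds with the constants of \cite[Theorem~1]{jie},
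\begin{align*}
\alpha&=\frac{1+c_T}{1-\delta}\sqrt{1-\eta^2},\\
\beta&=\frac{\xi(1+c_T)}{1-\delta}\left[\frac{1+c_H}{\eta}+\frac{\eta(1+c_H)}{\sqrt{1-\eta^2}}+1\right].
\end{align*}
\end{theorem}

The accuracy and time bounds of \cite[Theorem~2]{jie} follow, with $\alpha_0<1$ in place of $\alpha<1$.

\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem~\ref{thm:main}, let $\vx^0=\mathbf 0$, $\alpha_0<1$ and $0<\|\nabla_IF(\vx^*)\|<\|\vx^*\|$. After
\[
t=\left\lceil\frac{\log\big(\|\vx^*\|/\|\nabla_IF(\vx^*)\|\big)}{\log(1/\alpha_0)}\right\rceil
\]
iterations, $\vx^t$ is supported in a member of $\MM(\GG,5s)$ and
\[
\|\vx^t-\vx^*\|\le\Big(1+\frac{\beta_0}{1-\alpha_0}\Big)\|\nabla_IF(\vx^*)\|.
\]
If the projections on block $k$ take time $O(|\mathbb E^k|\log^3N_k)$, as those of~\cite{graph} do, and the rest of an iteration takes time $T_0$, the total time is $O\big(t\,(T_0+\sum_k|\mathbb E^k|\log^3N_k)\big)$.
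\end{theorem}

\section{Proofs}
\subsection{Theorem 1}
\begin{proof}
Put $\Phi=\supp(\vx^*)$, $\vr^i=\vx^i-\vx^*$, and
\[
\varepsilon=\xi\|\nabla_IF(\vx^*)\|,\qquad d_i=\frac{\delta\|\vr^i\|+\varepsilon}{1-\delta}.
\]
Consider iteration $i$. By (U), some $U\in\MM(\GG,8s)$ contains $\Omega\cup\Phi$. For every $\vy$ supported in $U$, WRSC and the choice of $I$ give
\begin{equation}\label{eq:w}
\|\vy-\vx^*-\xi\nabla_UF(\vy)\|\le\delta\|\vy-\vx^*\|+\varepsilon .
\end{equation}
The vectors $\vx^i$, $\vb$ and $\vx^{i+1}$ vanish outside $\Omega$, so their errors there all have norm $m=\|\vx^*_{\Omega^c}\|$.

\smallskip
\emph{a) Inside $\Omega$.} Let $p=\|(\vb-\vx^*)_\Omega\|$. Take $\vy=\vb$ in (\ref{eq:w}) and keep on the left only the coordinates in $\Omega$, where the gradient vanishes. This gives $p\le\delta(p+m)+\varepsilon$. Since $\vb_{\Phi^c}=(\vb-\vx^*)_{\Omega\setminus\Phi}$, we get
\begin{equation}\label{eq:p}
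\|\vb_{\Phi^c}\|\le p\le\frac{\delta m+\varepsilon}{1-\delta}\le\min\{d_i,d_{i+1}\}.
\end{equation}
By (\ref{eq:tail}) with $S=\Phi$,
\begin{equation}\label{eq:in}
\|\vr^{i+1}_\Omega\|\le\|\vx^{i+1}-\vb\|+p\le c_T\|\vb_{\Phi^c}\|+p\le Cd_i .
\end{equation}
As $\vx^{i+1}$ is a restriction of $\vb$, (\ref{eq:p}) also gives $\|\vr^{i+1}_{\Phi^c}\|\le d_{i+1}$. This holds at every iteration, so
\begin{equation}\label{eq:off}
\|\vr^i_{\Phi^c}\|\le d_i
\end{equation}
for all $i\ge1$. It is trivial for $i=0$ when $\vx^0=\mathbf 0$.

\smallskip
\emph{b) Outside $\Omega$.} Let $\vg=\xi\nabla_UF(\vx^i)$. Taking $\vy=\vx^i$ in (\ref{eq:w}) gives $\|\vg-\vr^i\|\le d_i$. Let $D\vv=\sigma\vv_\Phi+\vv_{\Phi^c}$, a linear map of norm at most $1$. Since $\Gamma\cup\Phi\subseteq U$, (\ref{eq:head}) gives
\begin{equation}\label{eq:key}
\|\vg_{\Gamma^c}\|^2=\|\vg\|^2-\|\vg_\Gamma\|^2\le\|\vg\|^2-c_H^2\|\vg_\Phi\|^2=\|D\vg\|^2 .
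\end{equation}
Using $\Gamma\subseteq\Omega$ first and (\ref{eq:off}) last, we obtain
\begin{equation}\label{eq:out}
\begin{aligned}
m\le\|\vr^i_{\Gamma^c}\|&\le\|D\vg\|+d_i\\
&\le\|D\vr^i\|+2d_i\le\sigma\|\vr^i\|+3d_i .
\end{aligned}
\end{equation}
(If $H$ is wide, $\Phi$ may be replaced in this part by $\Phi\cup\supp(\vx^i)$. Then (\ref{eq:off}) is not needed, since $\vr^i$ vanishes off that set.)

By (\ref{eq:in}) and (\ref{eq:out}), $\|\vr^{i+1}\|$ is at most the length of the plane vector
\[
\big(\sigma\|\vr^i\|+3d_i,\;Cd_i\big)=\|\vr^i\|\,(\sigma+3\tau,\;C\tau)+\frac{\varepsilon}{1-\delta}\,(3,\;C).
\]
The triangle inequality now gives (\ref{eq:main}).

\smallskip
\emph{c) The original constants.} We have $\eta/(1-\delta)=c_H-\tau$ and $1/(1-\delta)=1+\tau$. Thus $\eta>0$ means $\tau<c_H\le1$, and
\begin{align*}
\alpha^2&=C^2\big[(1+\tau)^2-(c_H-\tau)^2\big]\\
&=C^2\big[\sigma^2+2(1+c_H)\tau\big]\ge C^2(\sigma^2+4\tau^2)\\
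&\ge4(\sigma^2+3\tau^2)+C^2\tau^2=\alpha_0^2+3(\sigma-\tau)^2 .
\end{align*}
Finally, $\sqrt{9+C^2}\le2C$, and the bracket in $\beta$ is at least $2$ because $0<\eta<1$. Hence $\beta_0\le\beta$.
\end{proof}

\subsection{Theorem 2}
\begin{proof}
Iterating (\ref{eq:main}) from $\vx^0=\mathbf 0$, as in~\cite{jie}, gives
\[
\|\vx^t-\vx^*\|\le\alpha_0^t\|\vx^*\|+\frac{\beta_0}{1-\alpha_0}\|\nabla_IF(\vx^*)\|.
\]
The choice of $t$ makes the first term at most $\|\nabla_IF(\vx^*)\|$. The support of $\vx^t$ lies in a value of $T$, and each iteration calls each projection once per block.
\end{proof}

The two excluded ranges are immediate. If $\nabla_IF(\vx^*)=\mathbf 0$, the same display gives geometric convergence to $\vx^*$. If $\|\nabla_IF(\vx^*)\|\ge\|\vx^*\|$, then $\vx^0$ already meets the error bound.

\section{Example Applications}
This section applies the sharper rate and then tests the hypotheses. Nothing in it is used in the proofs.

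\subsection{Convergence Without Boosting}
Since $\alpha\ge C\sigma$, the original bound is a contraction only if $c_H^2>1-1/(1+c_T)^2$. In contrast, $\alpha_0\to\sigma<1$ as $\delta\to0$, whatever $c_H$ and $c_T$ are.

For example, take the factors $c_H=1/\sqrt{14}$ and $c_T=\sqrt7$ quoted in~\cite{chen} for the projections of~\cite{graph}. Then $\alpha>3.5$ for every admissible $\delta$. For $\delta\le0.01$, however, $\alpha_0^2<0.9941^2+0.037^2<0.99$.

\subsection{The First Step From a Nonzero Vector}
Let $\GG$ be a single edge and $K=s=1$. Let both projections select a coordinate of largest absolute value, so that $c_H=c_T=1$. Take $\vx^*=\ve_1$, the first unit vector, and $F(\vx)=\frac12\|\vx-\ve_1\|^2$. Then $\nabla F(\vx^*)=\mathbf 0$, WRSC holds with $\xi=1$ and $\delta=0.01$, and $\alpha=4/\sqrt{99}$.

From $\vx^0=2\ve_2$ we get $\Omega=\{2\}$ and $\vx^1=\mathbf 0$. Hence
\[
\|\vx^1-\vx^*\|=1>\sqrt{80/99}=\alpha\|\vx^0-\vx^*\|.
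\]
So the proviso on $i=0$ cannot be removed, even with the constants of~\cite{jie}.

\subsection{Unions of Admissible Sets}
Let $\GG$ be the path on nodes $1,\dots,9$, with $K$, $s$ and the projections as above. Suppose that $\MM(\GG,j)$ contained only the connected sets of at most $j$ nodes, so that (U) fails. Take
\[
F(\vx)=\tfrac12(x_1+x_9-1)^2+\tfrac12(x_2^2+\dots+x_8^2).
\]
No member of $\MM(\GG,8)$ contains both ends of the path. Thus WRSC again holds with $\xi=1$ and $\delta=0.01$, and $\alpha<1$. The gradient vanishes at both $\ve_1$ and $\ve_9$, so the recursion would force the iterates to converge to both. The statement in~\cite{jie} must therefore be read with a convention such as (U).

\section{Related Work}
\textit{a) Approximate Projections.} CoSaMP~\cite{cosamp} was analyzed with a pair of approximate projections by Giryes and Needell~\cite{gn} and by Hegde et al.~\cite{his,graph}. Chen and Zhou~\cite{chen} treated nonlinear costs, and Jie et al.~\cite{jie} added blocks. The form of $\alpha$ and $\beta$ comes from \cite[Lemma~10]{his}, which assumes a wide head projection and reappears in \cite[Lemma~1]{zcy}. Inequalities (\ref{eq:key}) and (\ref{eq:out}) replace that lemma. In~\cite{his}, weak head projections are handled by boosting.

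\textit{b) Greedy Sparse Recovery.} Several of our ingredients are known. The bound $p\le\delta\|\vb-\vx^*\|+\varepsilon$ is standard and is also used in~\cite{jie}. For exact thresholding, Foucart~\cite{foucart} and Song, Xia and Liu \cite[Lemma~5 and Theorem~2]{song} charge the pruning step only to the error on the working support, and combine orthogonal parts of the error. Part a) adapts this to a tail projection. Subspace Pursuit~\cite{sp} selects only $s$ gradient entries, because a second least-squares step makes the gradient vanish on the current support. Inequality (\ref{eq:off}) plays that role here without the second step. The identity between head and tail mass in (\ref{eq:key}) is familiar, see \cite[Lemma~3.1]{kc}. What we add is its use on the restricted gradient through the map $D$, together with (\ref{eq:off}).

\section{Conclusion and Future Work}
The convergence theorem for GBGP follows from applying WRSC at the subproblem solution and at the current iterate, which bounds the error inside and outside the working support. The same argument removes the need to boost the head projection. We have not optimized the constant $3$ in (\ref{eq:out}), and we leave open the largest $\delta$ for which GBGP contracts with given $c_H$ and $c_T$.

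\end{document}
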